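# Minimax Covariance Estimation with Orlicz Tails and Small Variance: Lower Bounds and a Phase Transition in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Lv recently bounded the error of the sample covariance matrix for sub-Weibull vectors whose standard deviation may be far below their Orlicz norm. We determine how far such bounds can be improved by any estimator. Consider $n$ i.i.d. vectors in $\mathbb R^d$ whose centered one-dimensional marginals have variance at most $\sigma^2$ and $\Psi_\alpha$-norm at most $K$, where $\alpha\ge1$ and $\sigma\le K$. Put $\Lambda=\log(eK/\sigma)$. At failure probability $\delta\le1/8$, the minimax error in operator norm is, up to factors depending only on $\alpha$,
$$\min\Big\{\sigma^2,\ \sigma K\sqrt{D/n}\Big\},\qquad D=\Lambda^{2/\alpha}\log(d/\delta)+\begin{cases}d\,\Lambda^{2/\alpha-1},&1\le\alpha\le2,\\ d^{2/\alpha},&\alpha\ge2.\end{cases}$$
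For the moment class of Shen and Lv, the same formula holds with $\Lambda=1$. The lower bound comes from two explicit families of distributions. When $\alpha\ge2$ and $n\ge(K/\sigma)^2D$, the sample covariance matrix attains it. When $\alpha<2$, a median-of-means estimator does.

## 1 Introduction

When data are sparse or driven by rare events, their standard deviation can be much smaller than the scale of their tails. This paper asks how many observations are needed to estimate a covariance matrix in that situation. Throughout,
$$\alpha\ge1,\qquad \gamma:=2/\alpha,\qquad 0<\sigma\le K,\qquad 0<\delta\le1/8,$$
and $\|Y\|_{\Psi_\alpha}:=\inf\{t>0:\mathbb E\exp(|Y/t|^\alpha)\le2\}$.

**Definition 1 (Two classes of distributions).** Let $X\in\mathbb R^d$ have mean $\mu$ and covariance matrix $\Sigma$, and write $Y_u=\langle X-\mu,u\rangle$.

1. The law of $X$ is in the *Orlicz class* if $\mathbb EY_u^2\le\sigma^2$ and $\|Y_u\|_{\Psi_\alpha}\le K$ for all unit vectors $u$. For this class, $\Lambda:=\log(eK/\sigma)$.
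2. It is in the *moment class* if $\mathbb E|Y_u|^k\le k^{k/\alpha}\sigma^2K^{k-2}$ for all unit vectors $u$ and integers $k\ge2$. For this class, $\Lambda:=1$.

The moment condition is Definition 2 of Shen and Lv (2026), with their $L$ renamed $K$. Let $\widehat\Sigma=n^{-1}\sum_i(X_i-\widehat\mu)(X_i-\widehat\mu)^\top$ be the sample covariance matrix of $n$ i.i.d. observations with sample mean $\widehat\mu$. For $\alpha\ge2$ and $\varepsilon\le1$, their Theorem 8 and Example 1 give $\|\widehat\Sigma-\Sigma\|\le\varepsilon\sigma^2$ with probability at least $1-\delta$ once
$$n\ge C\,\frac{K^2}{\varepsilon^2\sigma^2}\,\Lambda^{\gamma}\big(d+\log(1/\delta)\big).\tag{1}$$
Their proof applies a scalar inequality at each point of a net, so the dimension and the confidence level carry the same weight. This leads to the following question.

> *How much of the sample size (1) is necessary? Does the scalar phase transition at $\alpha=2$ also change the dependence on the dimension?*

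To state the answer, define
$$D:=D_0+\Lambda^\gamma\log(d/\delta),\qquad D_0:=\begin{cases}d\,\Lambda^{\gamma-1},&1\le\alpha\le2,\\ d^{\gamma},&\alpha\ge2.\end{cases}$$
Let $\mathcal R$ be the infimum of all $x$ for which some estimator $\widetilde\Sigma$, based on $n$ i.i.d. observations, satisfies $\mathbb P(\|\widetilde\Sigma-\Sigma\|>x)\le\delta$ throughout the class.

**Corollary 1 (Minimax rate).** *For either class and all $n,d\ge1$,*
$$c_\alpha\min\Big\{\sigma^2,\sigma K\sqrt{D/n}\Big\}\le\mathcal R\le C_\alpha\min\Big\{\sigma^2,\sigma K\sqrt{D/n}\Big\},$$
*where $c_\alpha,C_\alpha>0$ depend only on $\alpha$.*

Thus, for $\varepsilon<c_\alpha$, the optimal sample size has order $K^2D/(\varepsilon\sigma)^2$. In the moment class with $\alpha=2$, no estimator improves on (1). For every $\alpha>2$, the dimension $d$ can be lowered to $d^{2/\alpha}$ and no further. In the Orlicz class, the leading dimension term $D_0$ carries a power of $\log(eK/\sigma)$ exactly when $\alpha<2$, and even then the exponent is one less than in (1).

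### 1.1 Related works

For isotropic sub-Gaussian vectors, Jeong et al. (2022) obtained (1) and showed that its factor $K^2\log K$ is needed in a single direction. The closest work to ours is Webb and Lynch-Davies (2027), who treat the same case. They remove $\log K$ from the leading dimension term and obtain its sharp constant, which we do not attempt. Their singular value bound contains a correction of order $K\log K$, which they note appears suboptimal. We return to this in Section 4.2.

Matrix Bernstein inequalities (Tropp, 2012; Kroshnin and Suvorikova, 2024) control the summands through $\|X\|$. For $\alpha\ge2$ this norm can have order $Kd^{1/\alpha}$, and the resulting term $d^{\gamma}$ is then multiplied by $\log(d/\delta)$. Robust estimators (Lugosi and Mendelson, 2019; Abdalla and Zhivotovskiy, 2026) need only fourth moments, but in the Orlicz class these can have order $\sigma^2K^2\Lambda^\gamma$. Table 1 compares the resulting bounds.

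| Source | Range | Quantity in place of $D$ |
|---|---|---|
| Shen and Lv (2026) | $\alpha\ge2$ | $\Lambda^\gamma(d+t)$ |
| Matrix Bernstein | $\alpha\ge2$ | at least $d^\gamma(\log d+t)$ |
| Webb and Lynch-Davies (2027), from their proof | $\alpha=2$, isotropic | $d+\Lambda(\sqrt d+t)$ |
| Median of means on a net | $\alpha\ge1$ | $\Lambda^\gamma(d+t)$ |
| This work, lower and upper bound | $\alpha\ge2$ | $d^\gamma+\Lambda^\gamma(\log d+t)$ |
| This work, lower and upper bound | $1\le\alpha\le2$ | $d\Lambda^{\gamma-1}+\Lambda^\gamma(\log d+t)$ |

*Table 1: Bounds for the Orlicz class, with $t=\log(1/\delta)$.*

Our examples build on the selector construction of Vershynin (2012, Remark 5.42), the scaled Bernoulli example of Jeong et al. (2022, Proposition 4.5), and the classical coupon collector example. The testing arguments are standard (Tsybakov, 2009).

Our upper bounds use the barrier method of Batson et al. (2012), with random shifts as in Srivastava and Vershynin (2013) and Webb and Lynch-Davies (2027). Allen-Zhu et al. (2015) interpreted barriers through power regularizers. We add an entropy to such a regularizer, a device familiar from bandit problems (Zimmert and Seldin, 2020).

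### 1.2 Our contributions

First, Section 2 constructs two families of distributions and derives a lower bound for every estimator. Second, Section 3 shows that this bound is attained on both sides of $\alpha=2$. Third, Section 4 gives consequences for martingales and random matrices. Section 5 discusses limitations. The proofs are in the Supplementary Material.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Positive constants $c,C,C_1$ are universal, while $c_\alpha,C_\alpha$ depend only on $\alpha$. We set $\nu:=\max\{\alpha,2\}$, so that $D_0=\Lambda^{\gamma-2/\nu}d^{2/\nu}$.

## 2 Lower bounds for arbitrary estimators

By scaling, take $K=1$ in the two examples. The first produces the term $D_0$. It hides a sign vector in the covariances between one coordinate and all the others.

**Example 1 (A rarely observed cube).** Let $N=d-1\ge1$, and set
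$$a=\tfrac14\Lambda^{1/\alpha-1/\nu},\qquad q=\frac{\sigma^2}{200a^2},\qquad 0<\tau\le\tfrac14N^{-1/\nu}.$$
For $v\in\{-1,1\}^N$, let $P_v$ be the law of
$$X=a\,\xi\,\zeta\,\big(1,\ N^{1/\nu-1/2}\eta\big).$$
Here $\xi$ is Bernoulli$(q)$, $\zeta$ is a uniform sign, and $\eta_1,\dots,\eta_N$ are signs with $\mathbb E\eta_j=\tau v_j$. All these variables are independent.

For $\alpha>2$, the tail constraint forces the cube to shrink by the factor $N^{1/\alpha-1/2}$. For $\alpha<2$, the rarity of $\{\xi=1\}$ lets it grow by the factor $\Lambda^{1/\alpha-1/2}$. This is the source of the phase transition.

**Example 2 (Rare spikes).** Let $m=\min\{d,\lfloor e^{\Lambda/2}\rfloor\}$, $p=\sigma^2/(6\Lambda^\gamma)$ and $0<\varepsilon\le1$. The law $Q_0$ puts mass $p/2$ on each of the points $\pm(\Lambda/2)^{1/\alpha}e_j$, $1\le j\le m$. The law $Q_j$ multiplies the two masses on the $j$th axis by $1+\varepsilon$. In each case the remaining mass is at the origin.

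**Lemma 1.** *For either choice of class, with the corresponding $\Lambda$ and $K=1$, the laws in Examples 1 and 2 are well defined and belong to that class.*

**Theorem 1 (Lower bound).** *For either class, all $n,d\ge1$ and every estimator $\widetilde\Sigma$, there is a symmetric, finitely supported law in the class under which*
$$\mathbb P\Big(\|\widetilde\Sigma-\Sigma\|\ge c_\alpha\min\Big\{\sigma^2,\sigma K\sqrt{D/n}\Big\}\Big)>\delta .$$

The estimator may know the mean and all parameters of the class.

## 3 Upper bounds on both sides of the phase transition

We track the largest eigenvalue through a smooth convex surrogate.

**Definition 2 (Potential).** Given $b\ge1$, let $\rho:\mathbb R\to(0,\infty)$ be the inverse of the increasing bijection
$$\ell(r)=b\log r+\nu d^{1/\nu}\big(1-r^{-1/\nu}\big),\qquad r>0.$$
Set
$$w:=\frac{\rho'}{\rho}=\frac1{b+(d/\rho)^{1/\nu}},\qquad g:=b\rho+\frac{\nu}{\nu-1}d^{1/\nu}\rho^{1-1/\nu}.$$
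Then $\rho(0)=1$ and $g'=\rho$. For a symmetric $d\times d$ matrix $M$, define
$$F(M):=\min_{u\in\mathbb R}\{u+\operatorname{tr}g(M-uI)\}.$$

The two terms in $1/w$ correspond to the two examples: $b$ controls the spikes, and $(d/\rho)^{1/\nu}$ controls the cube.

**Lemma 2 (Properties of the potential).**

1. *$F$ is convex and nondecreasing in the semidefinite order. The minimizer $u(M)$ is unique and satisfies $\operatorname{tr}\rho(M-u(M)I)=1$. Moreover,*
$$F(M)\ge\lambda_{\max}(M),\qquad F(0)\le b\log(ed)+2\nu d^{2/\nu}.$$
2. *Let $A$ be symmetric, $x\in\mathbb R^d$, $h=x^\top\rho(A)x$ and $k=x^\top w(A)x$. If $\tau\in\mathbb R$ and $|\tau|k\le1/4$, then*
$$\operatorname{tr}g(A+\tau xx^\top)\le\operatorname{tr}g(A)+\tau h+4\tau^2hk.$$

After centering and rescaling, both classes satisfy the following condition.

**Assumption 1.** There are constants $0<s\le1$ and $\Lambda\ge1$ such that, for all unit vectors $u$ and all $y\ge1$,
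$$\mathbb E\langle X,u\rangle^2\le s^2,\qquad \mathbb P(|\langle X,u\rangle|>y)\le s^2e^{2\Lambda-y^\alpha}.$$

**Lemma 3 (Moment generating function).** *Let $\alpha\ge2$ and let $X$ satisfy Assumption 1. Take $b=(16\Lambda)^\gamma$ and $\theta=1/(10b)$. For every symmetric $M$, every $0<\tau\le1/112$ and either sign,*
$$\mathbb E\exp\Big(\theta F\big(M\pm\tfrac\tau2(XX^\top-\mathbb EXX^\top)\big)\Big)\le\exp\big(\theta F(M)+C\theta\tau^2s^2\big).$$

The increment on the right does not depend on $d$, so the dimension enters only through $F(0)$. For $\alpha\ge2$, write
$$D_\alpha:=\alpha d^\gamma+\Lambda^\gamma\log(d/\delta)\le\alpha D.$$

**Theorem 2 (Sample covariance matrix).** *Let $\alpha\ge2$. For either class and all $n,d\ge1$, with probability at least $1-\delta$,*
$$\|\widehat\Sigma-\Sigma\|\le C\Big(\sigma K\sqrt{D_\alpha/n}+K^2D_\alpha/n\Big).$$

**Remark 1.** The exponent $\gamma<1$ is consistent with the need for $d$ observations to obtain a sample covariance matrix of full rank. The projection bound (B.1) below gives $\operatorname{tr}\Sigma\le CK^2d^\gamma$. Hence $\Sigma=\sigma^2I$ is possible only if $(K/\sigma)^2d^\gamma\ge cd$.

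**Theorem 3 (Heavier tails).** *Let $1\le\alpha<2$. For either class and all $n,d\ge1$, there is an estimator $\widetilde\Sigma$, depending on $\delta$ and the parameters of the class, such that with probability at least $1-\delta$,*
$$\|\widetilde\Sigma-\Sigma\|\le C\min\Big\{\sigma^2,\sigma K\sqrt{D/n}\Big\}.$$

## 4 Applications

### 4.1 Martingales

Lemma 3 concerns one observation at a time, so it also applies to dependent data.

**Theorem 4.** *Let $\alpha\ge2$ and let $X_1,\dots,X_n\in\mathbb R^d$ be adapted to a filtration $(\mathcal F_i)$. Suppose that the conditional law of each $X_i$ given $\mathcal F_{i-1}$ almost surely satisfies Assumption 1 with fixed constants $s,\Lambda$. Then, with probability at least $1-\delta$,*
$$\max_{k\le n}\Big\|\sum_{i\le k}\big(X_iX_i^\top-\mathbb E[X_iX_i^\top\mid\mathcal F_{i-1}]\big)\Big\|\le C\big(s\sqrt{nD_\alpha}+D_\alpha\big).$$

### 4.2 Random matrices

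Let $\mathbf X$ be an $n\times d$ matrix with independent rows $X_i$ such that $\mathbb EX_iX_i^\top=I$ and $\|\langle X_i,u\rangle\|_{\Psi_2}\le K$ for all unit $u$. The largest deviation of its singular values from $\sqrt n$ is
$$\Delta:=\max_{\|u\|=1}\big|\|\mathbf Xu\|-\sqrt n\big|.$$

**Corollary 2.** *Let $K\ge40$ and $D_K=d+\log K\cdot\log(d/\delta)$.*

1. *Every such matrix satisfies $\mathbb P(\Delta>CK\sqrt{D_K})\le\delta$.*
2. *If $n\ge K^2D_K$, some such matrix with i.i.d. symmetric rows satisfies $\mathbb P(\Delta\ge cK\sqrt{D_K})>\delta$.*

**Remark 2.** Webb and Lynch-Davies (2027) study inequalities of the form
$$\mathbb P\big(\Delta\ge C_1K\sqrt d+E_K+C_1Kt\sqrt{\log K}\big)\le2e^{-t^2/2},$$
valid for all $n\ge d$ and centered rows. They obtain $E_K=O(K\log K)$ and compare this with $K\sqrt{\log K}$. Taking $d=\lceil\log K\rceil$, $\delta=1/8$ and $t=3$ in part 2 shows that, for any fixed $C_1$ and all large $K$,
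$$E_K\ge cK\sqrt{\log K\cdot\log\log K}.$$
Since $\log K\cdot\log d\le d+\log K\cdot\log\log K$, part 1 shows that this order suffices when $C_1$ is a large universal constant. We do not prove that it suffices with their sharp coefficient of $K\sqrt d$.

## 5 Discussions

For each fixed $\alpha\ge1$, Corollary 1 determines the minimax error as a function of $n,d,\delta,\sigma$ and $K$. Three limitations remain. Our constants are not uniform as $\alpha\to\infty$. The estimator for $\alpha<2$ uses the parameters of the class, and we give no efficient algorithm for it. Finally, our examples have dependent coordinates, so Theorem 1 does not cover the smaller class of vectors with i.i.d. entries, which Shen and Lv use as an illustration.

---

# Supplementary Material

## A Proofs for Section 2

Throughout this section, $K=1$.

### A.1 Proof of Lemma 1

All the laws are symmetric. It suffices to show that each marginal $Y=\langle X,u\rangle$ with $\|u\|=1$ satisfies
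$$\mathbb EY^2\le\sigma^2,\qquad \mathbb E\big[e^{|Y|^\alpha};X\ne0\big]\le\sigma^2e^{\Lambda-1}.\tag{A.1}$$
Indeed, for the Orlicz class the last bound equals $\sigma\le1$, so $\mathbb Ee^{|Y|^\alpha}\le2$. For the moment class it equals $\sigma^2$, and $|y|^k\le k^{k/\alpha}e^{|y|^\alpha}$ for all $y$.

*Example 1.* Since $a\ge1/4$, we have $q\le0.08\sigma^2$. Write $u=(u_0,u')$ and $G=\langle\eta-\tau v,u'\rangle$. Then $|G|\le2\sqrt N$ and $\mathbb EG^2\le1$. Hoeffding's lemma gives $\mathbb Ee^{tG}\le e^{t^2/2}$. Averaging over a centered Gaussian $t$ of variance $1/2$ yields $\mathbb Ee^{G^2/4}\le\sqrt2$.

Put $U=N^{1/\nu-1/2}|G|\le|G|$. Since $\tau N^{1/\nu}\le1$, we have $|Y|\le a\xi(2+U)$. Thus $\mathbb EY^2\le9qa^2\le\sigma^2$.

The bound $|G|/2\le\sqrt N$ gives $(U/2)^\nu\le G^2/4$. With $H=1+G^2/4$, it follows that $(|Y|/(4a))^\nu\le\max\{1,U/2\}^\nu\le H$. Therefore
$$|Y|^\alpha\le\Lambda^{1-\alpha/\nu}H^{\alpha/\nu}\le\Lambda+H.$$
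The second expectation in (A.1) is then at most $\sqrt2\,q\,e^{\Lambda+1}\le\sigma^2e^{\Lambda-1}$.

*Example 2.* In both classes $\Lambda\le\log(e/\sigma)$. The mass away from the origin is therefore at most $2mp\le\sigma^2e^{\Lambda/2}/3<1$. Also $|Y|^\alpha\le\Lambda/2$ and $\mathbb EY^2\le2p(\Lambda/2)^\gamma\le\sigma^2$. These bounds give (A.1). ∎

### A.2 Proof of Theorem 1

*Step 1: the cube.* Let $d\ge2$, and choose $\tau=\frac14\min\{N^{-1/\nu},(nq)^{-1/2}\}$ in Example 1. Index the coordinates by $0,\dots,N$. Under $P_v$,
$$\Sigma_{j0}=\omega v_j\quad(1\le j\le N),\qquad \omega=\sigma^2N^{1/\nu-1/2}\tau/200.$$
Estimate $v_j$ by the sign of $\widetilde\Sigma_{j0}$, and let $B$ be the number of errors. Looking at column $0$ shows that $\|\widetilde\Sigma-\Sigma\|\ge\omega\sqrt B$.

If $v$ and $v'$ differ in one coordinate, then
$$\mathrm{KL}(P_v^n\,\|\,P_{v'}^n)=nq\tau\log\frac{1+\tau}{1-\tau}\le3nq\tau^2\le\frac3{16}.$$
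By Pinsker's inequality, their total variation distance is less than $1/3$. So each sign is estimated wrongly with probability at least $1/3$ on average over $v$. Hence some $v$ has $\mathbb E_vB\ge N/3$. As $B\le N$, this forces $\mathbb P_v(B\ge N/6)\ge1/5>\delta$.

Since $a^2N^{2/\nu}\ge D_0/32$, on this event
$$\|\widetilde\Sigma-\Sigma\|\ge c\,\sigma^2N^{1/\nu}\tau\ge c\min\Big\{\sigma^2,\sigma\sqrt{D_0/n}\Big\}.\tag{A.2}$$

*Step 2: the spikes.* In Example 2, choose $\varepsilon^2=\min\{1,\log(m/\delta)/(4np)\}$. Then $x:=n\varepsilon^2p\le\frac14\log(m/\delta)$. The covariance matrices satisfy $\|\Sigma_j-\Sigma_0\|\ge\varepsilon\sigma^2/24$ for $1\le j\le m$.

Let $L_j=dQ_j/dQ_0$. Because $1-mp\ge mp$,
$$\mathbb E_{Q_0}L_jL_k=1+\varepsilon^2p\,\mathbf 1_{j=k}+\frac{\varepsilon^2p^2}{1-mp}\le1+\varepsilon^2p\Big(\mathbf 1_{j=k}+\frac1m\Big).$$
Since $m^{1/(4m)}\le1.1$, the mixture $\overline Q=m^{-1}\sum_{j=1}^mQ_j^n$ satisfies
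$$\mathbb E_{Q_0^n}\Big(\frac{d\overline Q}{dQ_0^n}\Big)^2\le e^{x/m}\Big(1+\frac{e^x}m\Big)\le1.1\,\delta^{-1/4}\big(1+\delta^{-1/4}\big).$$

Suppose that an error of at least $\varepsilon\sigma^2/48$ has probability at most $\delta$ under each of $Q_0,\dots,Q_m$. The event $\{\|\widetilde\Sigma-\Sigma_0\|\ge\varepsilon\sigma^2/48\}$ then has probability at most $\delta$ under $Q_0^n$ and at least $1-\delta$ under $\overline Q$. The Cauchy–Schwarz inequality gives
$$0.76<(1-\delta)^2\le1.1\big(\delta^{3/4}+\delta^{1/2}\big)<0.63,$$
a contradiction. Hence, under one of these laws, with probability greater than $\delta$,
$$\|\widetilde\Sigma-\Sigma\|\ge c\min\Big\{\sigma^2,\sigma\sqrt{\Lambda^\gamma\log(m/\delta)/n}\Big\}.\tag{A.3}$$

*Step 3: combining the bounds.* If $m<d$, then $\Lambda<2\log d$, so
$$\Lambda^\gamma\log d\le2\Lambda^{\gamma-2/\nu}\log^2d\le C_\alpha D_0.$$
Thus $D\le C_\alpha(D_0+\Lambda^\gamma\log(m/\delta))$ in all cases, and the larger of (A.2) and (A.3) proves the theorem. When $d=1$, we have $D_0\le\Lambda^\gamma$ and (A.3) alone suffices. ∎

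## B Proofs for Section 3

### B.1 Proof of Lemma 2

*Part 1.* The function $g$ is positive, increasing and convex. Hence $\operatorname{tr}g$ is monotone and convex, and so is $F$. The derivative $1-\operatorname{tr}\rho(M-uI)$ increases strictly in $u$ from $-\infty$ to $1$, which characterizes $u(M)$.

Since $g'(0)=1$, convexity gives $g(y)\ge y$. Thus $F(M)\ge\lambda_{\max}(M)$. Taking $u=-\ell(1/d)$ gives
$$F(0)\le b\log d+\nu d^{2/\nu}+b+\tfrac{\nu}{\nu-1}d^{2/\nu}\le b\log(ed)+2\nu d^{2/\nu}.$$

*Part 2.* Write $f[y,y']=(f(y)-f(y'))/(y-y')$, with $f[y,y]=f'(y)$. We first bound the divided differences of $\rho$ and $w$.

For $y>y'$, put $z=\rho(y')/\rho(y)<1$. The definition of $\ell$ and Bernoulli's inequality give
$$y-y'=b\log(1/z)+\nu\big(d/\rho(y')\big)^{1/\nu}\big(1-z^{1/\nu}\big)\ge\frac{1-z}{w(y')}.$$
Thus $\rho[y,y']\le\rho(y)w(y')$. Also $(1/w)'=-(1-bw)/\nu\in[-1/2,0]$. Consequently, for all $y,y'$,
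$$0\le\rho[y,y']\le\rho(y)w(y')+\rho(y')w(y),\qquad 0\le w[y,y']\le\tfrac12w(y)w(y').$$

Assume $x\ne0$. Let $A_t=A+txx^\top$, $h(t)=x^\top\rho(A_t)x$ and $k(t)=x^\top w(A_t)x$. For smooth $f$, the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
$$\frac d{dt}\,x^\top f(A_t)x=\sum_{i,j}f[\lambda_i,\lambda_j]\,x_i^2x_j^2,$$
where $\lambda_i$ are the eigenvalues of $A_t$ and $x_i$ are coordinates in its eigenbasis. Therefore
$$0\le h'(t)\le2h(t)k(t),\qquad 0\le k'(t)\le\tfrac12k(t)^2.$$

For $|t|\le1/(4k)$, the second inequality gives $1/k(t)\ge1/k-|t|/2$, so $k(t)\le2k$. The first then gives $|\log(h(t)/h)|\le4k|t|\le1$, so $|h(t)-h|\le8hk|t|$. Integrating $\frac d{dt}\operatorname{tr}g(A_t)=h(t)$ from $0$ to $\tau$ finishes the proof. ∎

### B.2 Proof of Lemma 3

Here $\nu=\alpha$ and $\gamma\le1$. Put $T=16\Lambda$, so that $1\le b=T^\gamma\le T$. Let $A=M-u(M)I$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Since $\operatorname{tr}\rho(A)=1$, we have $\rho(\lambda_r)\le1/r$. In particular, $\lambda_1\le0$.

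*Step 1: projections.* Let $\Pi_r$ project onto the first $r$ eigenvectors of $A$, and define
$$Z=\max_{r\le d}\big((\|\Pi_rX\|/2)^\alpha-3r\big)_+ .$$
The unit sphere in the range of $\Pi_r$ has a $1/2$-net of size at most $5^r$. The norm $\|\Pi_rX\|$ is at most twice the largest inner product of $X$ with a point of this net. Since $\sum_{r\ge1}5^re^{-3r}<1$, Assumption 1 and the definition of $Z$ yield
$$\mathbb P(Z>z)\le s^2e^{2\Lambda-z}\quad(z\ge0),\qquad \|\Pi_rX\|^2\le12r^\gamma+4Z^\gamma\quad(r\le d).\tag{B.1}$$

For a nondecreasing $f\ge0$, write $f_r=f(\lambda_r)$ and $f_{d+1}=0$. Summation by parts gives
$$X^\top f(A)X=\sum_r(f_r-f_{r+1})\|\Pi_rX\|^2\le12\sum_rf_r\big(r^\gamma-(r-1)^\gamma\big)+4f_1Z^\gamma.\tag{B.2}$$

Let $V=\max\{1,Z/T\}$, so that $Z^\gamma\le bV$. For $y\ge0$, put
$$h=X^\top\rho(A)X,\qquad k_y=X^\top w(A-yI)X.$$
For $f=\rho$, the last sum in (B.2) is at most $\operatorname{tr}\rho(A)=1$. For $f=w(\cdot-y)$, we have $f_r\le(rd)^{-\gamma/2}$, so the sum is at most $\int_0^d(td)^{-\gamma/2}\gamma t^{\gamma-1}dt=2$. Using also $w\le1/b$ and the second moment bound in Assumption 1, we obtain
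$$\mathbb Eh\le s^2,\qquad h\le16bV,\qquad k_y\le24+4w(-y)Z^\gamma\le28V.\tag{B.3}$$

Define
$$\Delta_\pm=F(M\pm\tau XX^\top)-F(M),\qquad \Xi=\tfrac12\big(e^{\theta\Delta_+}+e^{\theta\Delta_-}\big).$$

*Step 2: moderate observations.* Suppose $\tau V\le1/112$. Then $\tau k_0\le1/4$, and Lemma 2 gives $\Delta_\pm\le\pm\tau h+4\tau^2hk_0$. These upper bounds have absolute value at most $2\tau h\le1/\theta$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find
$$\Xi\le1+4\theta\tau^2hk_0+4\theta^2\tau^2h^2\le1+120\,\theta\tau^2hV.$$

*Step 3: large observations.* Suppose $\tau V>1/112$. Then $V>1$, so $Z>T$. We shift $u(M)$ by $y=4bZ$. Concavity gives $\alpha(Z^\gamma-1)\le2(Z-1)$, and hence
$$\ell(d/Z^2)=b\log(d/Z^2)+\alpha\big(d^{1/\alpha}-Z^\gamma\big)\ge-2b\log Z-2Z\ge-y.$$
Thus $\rho(-y)\le d/Z^2$ and $w(-y)\le Z^{-\gamma}$. By (B.3), $k_y\le28$, so Lemma 2 applies to $A-yI$.

Use $u(M)+y$ in the definition of $F$. Since $g$ and $\rho$ are increasing, this gives $\Delta_+\le y+2\tau h\le5bZ$. Also $\Delta_-\le0$. Therefore
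$$\Xi\le e^{Z/2}\le(112\tau V)^2e^{Z/2}.$$

*Step 4: expectations.* Since $\theta h\le1.6V$, the two cases together give
$$\Xi\le1+120\,\theta\tau^2h+C\tau^2e^{3Z/4}\mathbf 1_{Z>T}.$$
By (B.1),
$$\mathbb E\big[e^{3Z/4};Z>T\big]\le4s^2e^{2\Lambda-T/4}=4s^2e^{-T/8}\le32s^2/T\le320\,\theta s^2.$$
Hence $\mathbb E\,\Xi\le1+C\theta\tau^2s^2$.

Finally, let $X'$ be an independent copy of $X$. Then
$$M\pm\tfrac\tau2(XX^\top-\mathbb EXX^\top)=\mathbb E_{X'}\Big[\tfrac12(M\pm\tau XX^\top)+\tfrac12(M\mp\tau X'X'^\top)\Big].$$
The function $e^{\theta F}$ is convex. By Jensen's inequality, the expectation in the lemma is at most $e^{\theta F(M)}\,\mathbb E\,\Xi$. ∎

### B.3 Proof of Theorem 2

We use Theorem 4, whose proof relies only on Lemmas 2 and 3. We may assume $\mu=0$.

In the Orlicz class, $X/K$ satisfies Assumption 1 with $s=\sigma/K$. This follows from Markov's inequality and $s^2e^{2\Lambda}=e^2$.

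In the moment class, $X/(9K)$ satisfies it with $s=2\sigma/(9K)$. The second moment bound follows from $2^{2/\alpha}\le4$. For $y\ge1$, Markov's inequality with $k=\lceil y^\alpha\rceil+1\le3y^\alpha$ gives
$$\mathbb P(|Y_u|>9Ky)\le(\sigma/K)^23^{-k}=\tfrac94s^23^{-(k-2)}\le s^2e^{2-y^\alpha}.$$

Rescale $X$ accordingly. The vector $\frac12(s,X)\in\mathbb R^{d+1}$ also satisfies Assumption 1. Apply Theorem 4 to it, and write $S=n^{-1}\sum_iX_iX_i^\top$. Reading off two blocks, with probability at least $1-\delta$,
$$\|S-\Sigma\|\le x,\qquad s\|\widehat\mu\|\le x,\qquad x:=C\big(s\sqrt{D_\alpha/n}+D_\alpha/n\big).$$
Since $\widehat\mu\widehat\mu^\top\preceq S$, we have $\|\widehat\mu\|^2\le\min\{x^2/s^2,\ s^2+x\}\le2x$. Thus $\widehat\Sigma=S-\widehat\mu\widehat\mu^\top$ has error at most $3x$. Undoing the scaling proves the theorem. ∎

### B.4 Proof of Theorem 3

Take $K=1$. If $n<60D/\sigma^2$, the zero estimator suffices, because $\|\Sigma\|\le4\sigma^2$. Otherwise, put
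$$N=\lfloor n/2\rfloor,\qquad W_i=(X_{2i}-X_{2i-1})/\sqrt2,\qquad \varepsilon=\sqrt{D/(N\sigma^2)}\le1.$$
Then $\mathbb EW_iW_i^\top=\Sigma$ and $N\ge20(d+\log(1/\delta))$. We must achieve error $C\varepsilon\sigma^2$. Write $W$ for a copy of $W_1$.

In the moment class, $\mathbb E\langle W,u\rangle^4\le C\sigma^2$, and Lemma 6(1) gives the result. From now on we consider the Orlicz class, where $\|\langle W,u\rangle\|_{\Psi_\alpha}\le\sqrt2$.

*Step 1: quadratic forms.* Call a matrix $B\succeq0$ *admissible* if $\operatorname{tr}B\le1$ and $\|B\|\le1/\Lambda$. For such $B$ and $p=\lceil8\Lambda\rceil$, Lemma 4 gives $\|W^\top BW\|_p\le R/e$, where $R=C_1\Lambda^{\gamma-1}$. Hence
$$\mathbb P(W^\top BW>Ry)\le(ey)^{-p}\le(\sigma/y)^8\qquad(y\ge1).\tag{B.4}$$
Splitting at $R$ and using Hölder's inequality, we get for every unit $u$
$$\mathbb E\big[\langle W,u\rangle^2\,W^\top BW\big]\le R\sigma^2+\|\langle W,u\rangle\|_8^2\,\|W^\top BW\|_4\,\sigma^4\le CR\sigma^2.\tag{B.5}$$
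The choice $B=uu^\top/\Lambda$ shows that
$$\mathbb E\langle W,u\rangle^4\le C\Lambda^\gamma\sigma^2.\tag{B.6}$$

*Step 2: truncation.* Define
$$\overline W_i=W_i\,\mathbf 1\{\|W_i\|^2\le R(d+\Lambda)/\varepsilon\},\qquad H_i=\overline W_i\overline W_i^\top.$$
By (B.4) with $B=I/(d+\Lambda)$, truncation occurs with probability at most $(\sigma\varepsilon)^8$. The Cauchy–Schwarz inequality then gives
$$\|\mathbb EH_1-\Sigma\|\le C(\sigma\varepsilon)^4\le C\varepsilon\sigma^2.\tag{B.7}$$
Let $\zeta_i$ be uniform signs, independent of each other and of the data, and set $S=\sum_{i\le N}\zeta_iH_i$. Our goal is $\mathbb E\|S\|\le CN\varepsilon\sigma^2$. Note that $N\varepsilon\sigma^2=D/\varepsilon$.

*Step 3: moderate observations.* Use the potential with $\nu=2$ and $b=\Lambda$, and let $\tau=\varepsilon/(4R)$. Starting from $M_0=0$, define
$$A_i=M_{i-1}-u(M_{i-1})I,\qquad k_i=\overline W_i^\top w(A_i)\overline W_i,\qquad M_i=M_{i-1}+\tau\zeta_iH_i\,\mathbf 1\{k_i\le R/\varepsilon\}.$$
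The matrix $w(A_i)$ is determined by the past. It is admissible, because $w\le1/\Lambda$ and $\operatorname{tr}w(A_i)\le d^{-1/2}\operatorname{tr}\big(\rho(A_i)^{1/2}\big)\le1$.

Apply Lemma 2 at each step. The linear term has mean zero because of $\zeta_i$. Since $\rho(A_i)$ is a convex combination of matrices $uu^\top$, (B.5) bounds the mean of the quadratic term by $C\tau^2R\sigma^2$. Therefore
$$\frac{\mathbb E\lambda_{\max}(M_N)}\tau\le\frac{F(0)}\tau+CN\tau R\sigma^2\le C\Big(\frac D\varepsilon+N\varepsilon\sigma^2\Big)\le CN\varepsilon\sigma^2.\tag{B.8}$$

*Step 4: omitted observations.* Let $\mathcal I=\{i:k_i>R/\varepsilon\}$. By (B.4), $\mathbb E|\mathcal I|\le N(\sigma\varepsilon)^8$. Apply Lemma 5 to the bounded vectors $\overline W_i$, and use $m\log^2(2N/m)\le C\sqrt{Nm}$. There is a random variable $\Theta\ge1$, with $\mathbb P(\Theta>t)\le e^{-t}$ for $t\ge1$, such that
$$\Big\|\sum_{i\in\mathcal I}H_i\Big\|\le C\Theta^2\big(\sqrt{N|\mathcal I|}+d\big)+CR(d+\Lambda)/\varepsilon.$$
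By the Cauchy–Schwarz inequality,
$$\mathbb E\Big\|\sum_{i\in\mathcal I}H_i\Big\|\le C\big(N(\sigma\varepsilon)^4+d+D/\varepsilon\big)\le CN\varepsilon\sigma^2.\tag{B.9}$$

*Step 5: conclusion.* We have $S\preceq M_N/\tau+\sum_{i\in\mathcal I}H_i$, and $-S$ has the same law as $S$. So (B.8) and (B.9) give $\mathbb E\lambda_{\max}(\pm S)\le CN\varepsilon\sigma^2$.

The entry $S_{11}$ lies between the extreme eigenvalues of $S$. Hence
$$\|S\|\le\lambda_{\max}(S)+\lambda_{\max}(-S)+|S_{11}|.$$
By (B.6), $\mathbb E|S_{11}|\le C\sigma\sqrt{N\Lambda^\gamma}\le CN\varepsilon\sigma^2$. Symmetrization now yields
$$\mathbb E\Big\|\sum_i(H_i-\mathbb EH_i)\Big\|\le2\,\mathbb E\|S\|\le CN\varepsilon\sigma^2.$$
Lemma 6(2), with the variance bound (B.6), estimates $\mathbb EH_1$ within $C\varepsilon\sigma^2$ with probability at least $1-\delta$. Together with (B.7), this proves the theorem. ∎

### B.5 Proof of Corollary 1

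The lower bound is Theorem 1, and the upper bound for $\alpha<2$ is Theorem 3. For $\alpha\ge2$ and $n\ge(K/\sigma)^2D$, Theorem 2 gives error at most $C\alpha\,\sigma K\sqrt{D/n}$. For smaller $n$, the zero estimator has error at most $4\sigma^2$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

Fix a sign, and let $M_k$ be $\pm\tau/2$ times the $k$th partial sum. By Lemma 3, $\exp(\theta F(M_k)-Ck\theta\tau^2s^2)$ is a nonnegative supermartingale. Ville's maximal inequality shows that, with probability at least $1-\delta/2$, all $k\le n$ satisfy
$$\lambda_{\max}(M_k)\le F(M_k)\le F(0)+Cn\tau^2s^2+10b\log(2/\delta)\le C(D_\alpha+n\tau^2s^2).$$
Combine the two signs, divide by $\tau/2$, and take $\tau=\min\{1/112,\sqrt{D_\alpha/(ns^2)}\}$. ∎

### C.2 Proof of Corollary 2

Put $x=K\sqrt{D_K/n}$.

*Part 1.* Apply Theorem 4 to $X_i/K$, with $\alpha=2$, $s=1/K$ and $\Lambda=\log(eK)$. It gives $\|\mathbf X^\top\mathbf X/n-I\|\le C(x+x^2)$ with probability at least $1-\delta$. For $z\ge0$ we have $|z^2-1|\ge\max\{|z-1|,|z-1|^2\}$. Hence $\Delta\le Cx\sqrt n$.

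*Part 2.* Run the proof of Theorem 1 for the estimator $S=n^{-1}\sum_iX_iX_i^\top$, in the Orlicz class with $\alpha=2$, Orlicz bound $1$ and $\sigma=40/K$. Then $\Lambda\ge\frac14\log K$ and $x\le1$. One of our laws therefore has $\|S-\Sigma\|\ge c\sigma^2x$ with probability greater than $\delta$.

In Example 1,
$$\|200\Sigma/\sigma^2-I\|\le\tau\sqrt N+\tau^2N\le5/16.$$
In Example 2, viewed in $\mathbb R^m$, we have $\Sigma\succeq\sigma^2I/12$. In either case $\sigma^2I/400\preceq\Sigma\preceq\sigma^2I$. So $\Sigma^{-1/2}X$ is isotropic, and its marginals have $\Psi_2$-norm at most $20/\sigma=K/2$.

In Example 2, append $d-m$ independent uniform signs. This preserves isotropy and raises the $\Psi_2$ bound by at most $2$. The resulting matrix satisfies
$$\|\mathbf X^\top\mathbf X/n-I\|\ge\|S-\Sigma\|/\sigma^2\ge cx$$
with probability greater than $\delta$. Since $|z^2-1|\le3|z-1|$ for $0\le z\le2$, this implies $\Delta\ge cx\sqrt n$. ∎

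## D Technical Lemmas

**Lemma 4.** *Suppose $\|\langle W,u\rangle\|_{\Psi_\alpha}\le\sqrt2$ for all unit $u$. For every $B\succeq0$ and integer $p\ge1$,*
$$\|W^\top BW\|_p\le Cp^{\gamma-1}\big(\operatorname{tr}B+p\|B\|\big).$$

*Proof.* Let $G$ be an independent standard Gaussian vector, and put $Q=G^\top BG$. Gaussian integration by parts gives $\mathbb EQ^p\le(\operatorname{tr}B+2(p-1)\|B\|)\,\mathbb EQ^{p-1}$. Thus $\mathbb EQ^p\le(\operatorname{tr}B+2p\|B\|)^p$. The Orlicz bound gives $\|\langle W,u\rangle\|_{2p}\le Cp^{1/\alpha}$, so
$$(2p-1)!!\;\mathbb E(W^\top BW)^p=\mathbb E\langle W,B^{1/2}G\rangle^{2p}\le(Cp^\gamma)^p\,\mathbb EQ^p.$$
It remains to use $(2p-1)!!\ge(p/e)^p$. ∎

**Lemma 5 (Adamczak et al., 2011, Theorem 2).** *Let $W_1,\dots,W_N\in\mathbb R^d$ be independent bounded vectors, with $N\ge d$. Suppose their marginals have $\Psi_1$-norm at most $\psi$, where $\psi\ge1$. For each $t\ge1$, with probability at least $1-e^{-t\sqrt d}$, every nonempty $\mathcal I\subset\{1,\dots,N\}$ satisfies*
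$$\Big\|\sum_{i\in\mathcal I}W_iW_i^\top\Big\|^{1/2}\le C\psi t\max\Big\{\sqrt{|\mathcal I|}\log\frac{2N}{|\mathcal I|},\sqrt d\Big\}+6\max_{i\le N}\|W_i\|.$$

The last lemma is a standard median-of-means bound; see Lugosi and Mendelson (2019). We include a proof of the form we need.

**Lemma 6.** *Let $H_1,\dots,H_N$ be i.i.d. symmetric $d\times d$ matrices with mean $H$, where $N\ge20(d+\log(1/\delta))$. Suppose $\operatorname{var}(u^\top H_1u)\le v^2$ for all unit $u$, and put $\mathcal E=\mathbb E\|\sum_i(H_i-H)\|$. For each of the following bounds, some estimator of $H$ achieves it in operator norm with probability at least $1-\delta$:*

1. $Cv\sqrt{(d+\log(1/\delta))/N}$;
2. $C\big(\mathcal E/N+v\sqrt{\log(1/\delta)/N}\big)$.

*Proof.* Form $J$ disjoint blocks of size $n_0=\lfloor N/J\rfloor$, with averages $S_1,\dots,S_J$. Let $\operatorname{med}(u)$ be the median of the numbers $u^\top S_ju$.

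For (1), take $J=\lceil8\log(9^d/\delta)\rceil$ and a $1/4$-net of the sphere of size at most $9^d$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-9^de^{-J/8}\ge1-\delta$, every net point satisfies $|\operatorname{med}(u)-u^\top Hu|\le2v/\sqrt{n_0}$. A symmetric matrix whose quadratic form best fits these medians in the maximum norm then has error at most $8v/\sqrt{n_0}$.

For (2), take $J=\lceil8\log(1/\delta)\rceil$ and $x=\max\{32\mathcal E/(Jn_0),\,v\sqrt{8/n_0}\}$. Define
$$\phi(y)=\min\{1,(|y|-1)_+\},\qquad \Phi(u)=\sum_j\phi\big(u^\top(S_j-H)u/x\big).$$
Since $\phi(y)\le y^2$, we have $\mathbb E\Phi(u)\le J/8$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991), with independent uniform signs $\zeta_j$, give
$$\mathbb E\sup_{\|u\|=1}\big(\Phi(u)-\mathbb E\Phi(u)\big)\le\frac2x\,\mathbb E\Big\|\sum_j\zeta_j(S_j-H)\Big\|\le\frac{4\mathcal E}{xn_0}\le\frac J8.$$
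By the bounded differences inequality, $\sup_u\Phi(u)<J/2$ with probability at least $1-e^{-J/8}\ge1-\delta$. On this event, $|\operatorname{med}(u)-u^\top Hu|\le2x$ for all unit $u$. The best uniform fit to these medians therefore has error at most $4x$. ∎
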